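\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\def\cA{{\mathcal A}}\def\cB{{\mathcal B}}\def\cE{{\mathcal E}}\def\cH{{\mathcal H}}
\def\cK{{\mathcal K}}\def\cM{{\mathcal M}}\def\cN{{\mathcal N}}\def\cP{{\mathcal P}}
\def\cQ{{\mathcal Q}}\def\cR{{\mathcal R}}\def\cS{{\mathcal S}}\def\cT{{\mathcal T}}
\def\cW{{\mathcal W}}\def\cX{{\mathcal X}}\def\cY{{\mathcal Y}}\def\cZ{{\mathcal Z}}
\def\sN{{\mathsf N}}\def\hS{\widehat\Sigma}\def\oW{\overline{\mathcal W}}
\def\ip#1#2{\langle #1,\,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

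\title{\Large\bf An Instance-Wise Equivalence between Symmetric Gauss-Seidel Decomposition based Proximal ADMMs and the Proximal Method of Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The {\sf sGS-imiPADMM} of Chen, Sun, Toh and Zhang combines symmetric Gauss-Seidel sweeps, majorization, indefinite proximal terms, inexact subproblems and dual step-lengths below the golden ratio. For step-lengths above one, its iteration need not be nonexpansive in any norm. We prove that, on each convex composite problem with a KKT point, it nevertheless has the same iteration complexity as the exact proximal method of multipliers in an explicit metric. More precisely, for sufficiently accurate subproblems, the numbers of iterations that the two methods need to reduce the KKT residual by a given factor, maximized over starting points, bound each other. The losses are the logarithm of this factor and constants that depend only on the step-length and on a definiteness margin of the proximal terms. No error bound is assumed. For semi-algebraic, and more generally tame, problems we deduce that the iterates have finite length and the KKT residuals are summable if the tolerances satisfy $\sum_k\sqrt k\,\varepsilon_k<\infty$. The exponent is sharp: for each $1<\lambda<3/2$, tolerances of order $k^{-\lambda}$ permit a run of infinite length on some semi-algebraic problem.
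\end{abstract}

{\small
\noindent{\bf Keywords.} Alternating direction method of multipliers, proximal point algorithm, large dual step-length, iteration complexity, inexact subproblems

\smallskip
\noindent{\bf AMS Subject Classification.} 90C25, 90C22, 90C60, 65K05.}

\section{Introduction}
This paper concerns the speed of multi-block alternating direction methods of multipliers (ADMMs) on the convex composite program
\begin{equation}\label{P}
\min_{x\in\cX,\,y\in\cY}\big\{p(x)+f(x)+q(y)+g(y)\mid \cA^*x+\cB^*y=c\big\}.
\end{equation}
Here $\cX=\cX_1\times\cdots\times\cX_m$, $\cY=\cY_1\times\cdots\times\cY_n$ and $\cZ$ are Euclidean spaces, and
\begin{itemize}
\item[-] $p$ and $q$ are closed proper convex functions of the first blocks $x_1$ and $y_1$;
\item[-] $f$ and $g$ are convex and have Lipschitz continuous gradients;
\item[-] $\cA:\cZ\to\cX$ and $\cB:\cZ\to\cY$ are linear, and $c\in\cZ$.
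\end{itemize}

Chen, Sun, Toh and Zhang \cite{CSTZ} merged five devices for solving \eqref{P} into one algorithm, the {\sf sGS-imiPADMM}. The devices are the symmetric Gauss-Seidel (sGS) decomposition, majorization, indefinite proximal terms, summable errors in the subproblems, and dual step-lengths $\tau<(1+\sqrt5)/2$. They proved that the algorithm converges and did not study its rate.

Most rates known for algorithms of this type lie at two extremes. In general, the best Karush-Kuhn-Tucker (KKT) residual after $k$ iterations is $o(k^{-1/2})$ \cite{CuiLST}, and no better exponent holds uniformly over problems \cite{CSYZZ}. The convergence is linear under a calmness condition \cite{HSZ} or, for conic programs, under strict complementarity assumptions \cite{KJY,DLY}. Calmness, however, can fail in semidefinite programming \cite{CuiST}. Between the extremes, H\"older error bounds give sublinear rates for averaged nonexpansive iterations \cite{BLT,LL}. These results do not tell whether the five devices slow the method down on a \emph{given} problem.

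The natural benchmark for this question is Rockafellar's proximal method of multipliers \cite{Roc}. It minimizes over all blocks jointly and exactly, and it is the proximal point algorithm (PPA) for the KKT operator. Exact identities are known in special cases. The classic ADMM with $\tau=1$ is a PPA for an auxiliary operator \cite{EB}. For a class of problems with one nonsmooth block, the sGS based ADMM is an inexact proximal augmented Lagrangian method \cite{CLST}. With two nonsmooth blocks and $\tau>1$, the iteration is in general not a resolvent, because it need not be nonexpansive in any norm (Remark \ref{rem:exp}).

We show that the equivalence persists at the level of complexity. For problems with a KKT point, we prove the following.
\begin{itemize}
\item[-] On every problem and at every accuracy, the worst-case iteration counts of the algorithm and of the proximal method of multipliers, in an explicit metric, bound each other up to constants and a logarithmic factor (Theorem \ref{thm:equiv}). The constants depend only on $\tau$ and on a definiteness margin. In particular, the two exact methods obey the same polynomial complexity bounds on each problem.
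\item[-] On tame problems, which include all linear and quadratic semidefinite programs, the iterates have finite length and the best KKT residual is $o(1/k)$, provided that the tolerances satisfy $\sum_k\sqrt k\,\varepsilon_k<\infty$ (Theorem \ref{thm:tame}). Finite length also holds for extragradient-type methods with constant steps (Corollary \ref{cor:hpe}).
\item[-] Summable tolerances, as used in \cite{CSTZ}, do not suffice for finite length. The critical decay of the tolerances is $k^{-3/2}$ (Theorem \ref{thm:sharp}).
\end{itemize}

The starting point is that the key inequality of \cite{CSTZ} survives when its fixed KKT point is replaced by a point moving along any PPA orbit. The resulting estimate is a relative of the $\sqrt n$-estimates of Chernoff \cite{Che} and Kobayashi \cite{Kob}; see \cite{MOP} for another view of explicit methods as approximate PPAs. With constant steps the two orbits need not become close, so this estimate alone does not transfer rates. We therefore restart the reference orbit repeatedly and use the hole-filling technique of Widman \cite{Wid}. For tame problems we also need a bound on the PPA itself. Its proof borrows from Kurdyka \cite{Kur} the idea of bounding a trajectory by means of a definable curve.

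Section \ref{sec:pre} recalls the algorithm and the facts that we use. Section \ref{sec:main} states the results, section \ref{sec:proof} proves them, and section \ref{sec:end} concludes. The auxiliary bound on the PPA is proved in Appendix \ref{sec:app}.

\section{Notation and Preliminaries}\label{sec:pre}

\subsection{Notation}
For a self-adjoint operator $\cH\succeq0$ we write $\|u\|_\cH^2:=\ip{u}{\cH u}$. Let $\cW:=\cX\times\cY\times\cZ$. For $w=(x,y,z)\in\cW$ put $G(w):=(\nabla f(x),\nabla g(y),0)$ and
\[
\cK(w):=G(w)+(\partial p(x)+\cA z)\times(\partial q(y)+\cB z)\times\{c-\cA^*x-\cB^*y\}.
\]
The operator $\cK$ is maximal monotone, and $\oW:=\cK^{-1}(0)$ is the set of KKT points of \eqref{P}.

\subsection{The algorithmic framework}
Fix $\sigma>0$ and $\tau\in(0,(1+\sqrt5)/2)$. Let $\hS_f,\hS_g\succeq0$ satisfy
\begin{equation}\label{maj}
\varphi(u)\le\varphi(u')+\ip{\nabla\varphi(u')}{u-u'}+\tfrac12\|u-u'\|^2_{\hS_\varphi}\qquad\forall\,u,u',\quad\varphi\in\{f,g\}.
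\end{equation}
Given self-adjoint operators $\cS$ and $\cT$, define
\[
\cP:=\hS_f+\cS,\qquad\cQ:=\hS_g+\cT,\qquad\cM:=\cP+\sigma\cA\cA^*,\qquad\cN:=\cQ+\sigma\cB\cB^*.
\]
The conditions that \cite{CSTZ} imposes on the proximal terms read
\begin{equation}\label{cond}
\cP\succeq\tfrac12\hS_f,\qquad\cQ\succeq\tfrac12\hS_g,\qquad\cM\succ\tfrac12\hS_f,\qquad\cN\succ\tfrac12\hS_g.
\end{equation}
Write $r^k:=\cA^*x^k+\cB^*y^k-c$ and $\hat r^k:=\cA^*x^{k+1}+\cB^*y^k-c$. Let $\{\varepsilon_k\}$ be nonnegative and summable, and put $\cE_k:=\sum_{j\ge k}\varepsilon_j$. A \emph{run} with tolerances $\{\varepsilon_k\}$ is a sequence $w^k=(x^k,y^k,z^k)$ such that
\begin{equation}\label{alg}
\left\{\begin{aligned}
&d_x^k-\nabla f(x^k)-\cA(z^k+\sigma\hat r^k)+\cP(x^k-x^{k+1})\in\partial p(x^{k+1}),&&\|d_x^k\|_{\cM^{-1}}\le\varepsilon_k,\\
&d_y^k-\nabla g(y^k)-\cB(z^k+\sigma r^{k+1})+\cQ(y^k-y^{k+1})\in\partial q(y^{k+1}),&&\|d_y^k\|_{\cN^{-1}}\le\varepsilon_k,\\
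&z^{k+1}=z^k+\tau\sigma r^{k+1}.
\end{aligned}\right.
\end{equation}
This is Algorithm 2 of \cite{CSTZ}, and it contains the multi-block algorithm. Indeed, under the hypotheses of \cite[Theorem 3.1]{CSTZ}, every sequence generated by the {\sf sGS-imiPADMM} satisfies \eqref{cond} and \eqref{alg}, where $\cS$ and $\cT$ include the sGS proximal terms and $\varepsilon_k$ is a fixed multiple of the blockwise tolerance \cite[Proposition 4.1 and section 4.3]{CSTZ}. It therefore suffices to study \eqref{alg}. We write $\Delta w^k=(\Delta x^k,\Delta y^k,\Delta z^k):=w^k-w^{k+1}$.

Put $\tau_1:=\min\{\tau,\tau^{-1}\}$, $\tau_2:=\min\{\tau,1+\tau-\tau^2\}\in(0,1]$, and
\[
\alpha:=\tfrac12\Big(1+\frac{\tau}{1+\tau_1}\Big)\in(0,1),\qquad\hat\alpha:=1-\alpha\tau_1\in(0,1),\qquad\beta:=\tfrac12(1+\tau_1-\tau)>0.
\]
The next lemma consists of \cite[Lemmas A.1 and A.4]{CSTZ}. We include the proof of part (ii), which is omitted there.

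\begin{lemma}\label{lem:known}
Suppose that \eqref{maj} and \eqref{cond} hold.
\begin{itemize}
\item[\rm(i)] For $\varphi\in\{f,g\}$ and all $u,u',v$, one has $\ip{\nabla\varphi(u)-\nabla\varphi(u')}{v-u'}\ge-\frac14\|v-u\|^2_{\hS_\varphi}$.
\item[\rm(ii)] With $\chi_k:=\alpha\|\Delta y^{k-1}\|_\cQ^2$, every run satisfies, for $k\ge1$,
\begin{multline*}
\sigma\|\hat r^k\|^2+(1-\tau)\sigma\|r^{k+1}\|^2+2\alpha\ip{d_y^{k-1}-d_y^k}{\Delta y^k}\ge\hat\alpha\sigma(\|r^{k+1}\|^2-\|r^k\|^2)+\chi_{k+1}-\chi_k\\
+\tfrac12(1-\alpha)\sigma\|\cA^*\Delta x^k\|^2+\alpha\tau_2\sigma\|\cB^*\Delta y^k\|^2+\beta\sigma\|r^{k+1}\|^2.
\end{multline*}
\end{itemize}
\end{lemma}

\begin{proof}[Proof of {\rm(ii)}]
By (i) and \eqref{cond}, $\ip{\nabla g(y^{k-1})-\nabla g(y^k)}{\Delta y^k}\ge-\frac12\|\Delta y^k-\Delta y^{k-1}\|_\cQ^2$. The monotonicity of $\partial q$ between $y^k$ and $y^{k+1}$ therefore gives
\[
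2\sigma\ip{r^{k+1}-(1-\tau)r^k}{\cB^*\Delta y^k}+2\ip{d_y^{k-1}-d_y^k}{\Delta y^k}\ge(\chi_{k+1}-\chi_k)/\alpha.
\]
Since $\hat r^k=r^{k+1}+\cB^*\Delta y^k$ and $(1-\tau)^2=(1-\tau_1)(1-\tau_2)$, it follows that
\[
\sigma\|\hat r^k\|^2+2\ip{d_y^{k-1}-d_y^k}{\Delta y^k}\ge\sigma\|r^{k+1}\|^2-(1-\tau_1)\sigma\|r^k\|^2+\tau_2\sigma\|\cB^*\Delta y^k\|^2+(\chi_{k+1}-\chi_k)/\alpha.
\]
Multiply this by $\alpha$ and add $(1-\alpha)\sigma$ times the inequality $\|\hat r^k\|^2\ge\frac12\|\cA^*\Delta x^k\|^2-\|r^k\|^2$. The claim follows because $1-\tau+\alpha=\hat\alpha+\beta$.
\end{proof}

\subsection{Tame sets}
Fix a polynomially bounded o-minimal structure on the real field, such as the semi-algebraic sets or the globally subanalytic sets. Its members are called \emph{definable}. We call a set \emph{tame} if its intersection with every ball is definable. We use the following facts from \cite{DM}.
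\begin{itemize}
\item[(T1)] A definable family of nonempty sets has a definable selection.
\item[(T2)] Definable maps are differentiable almost everywhere. In a definable family of functions $\varphi$ of one variable, the number of intervals of monotonicity is uniformly bounded. Hence $\int|\varphi'|$ is uniformly bounded if the functions are.
\item[(T3)] If $\varphi$ is definable on $(0,1)$ and not identically zero near $0$, then $\varphi(t)\sim at^b$ and $t\varphi'(t)/\varphi(t)\to b$ as $t\downarrow0$, for some $a\ne0$ and $b\in\mathbb R$.
\item[(T4)] If $\varphi,\psi\ge0$ are continuous and definable on a compact set, and $\varphi$ vanishes wherever $\psi$ does, then $\varphi\le C\psi^\theta$ for some $C>0$ and $\theta\in(0,1)$.
\end{itemize}
Problem \eqref{P} is called \emph{tame} if the graph of $\cK$ is tame. This is the case if $p$ and $q$ are semi-algebraic and each of $f$ and $g$ is semi-algebraic or real analytic. Semidefinite and second-order cone constraints, $\ell_1$ and nuclear norms, and quadratic and logistic losses are all covered.

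\section{The Equivalence Theorem and Its Consequences}\label{sec:main}

\begin{assumption}\label{ass}
The set $\oW$ is nonempty, and \eqref{maj} and \eqref{cond} hold.
\end{assumption}

By \eqref{cond} there is a \emph{margin} $\mu\ge1$ such that $\cM\preceq\mu(\cM-\frac12\hS_f)$ and $\cN\preceq\mu(\cN-\frac12\hS_g)$. If $\cS,\cT\succeq0$, one can take $\mu=2$. Let $\cH_0:=\Diag(\cP,\cN,(\tau\sigma)^{-1}I)$, and define the self-adjoint operator $\cH$ by
\[
|w|^2:=\ip{w}{\cH w}:=\|w\|^2_{\cH_0}+\hat\alpha\sigma\|\cA^*x+\cB^*y\|^2.
\]
By the triangle inequality,
\begin{equation}\label{norms}
|w|^2\ \text{ and }\ \|x\|_\cM^2+\|y\|_\cN^2+\sigma^{-1}\|z\|^2\ \text{ agree up to factors that depend only on }\tau.
\end{equation}
In particular, $\cH\succ0$. We write $|v|_*:=\|v\|_{\cH^{-1}}$ and measure distances in $|\cdot|$. The \emph{KKT residual} is $\cR(w):=\inf\{|v|_*:v\in\cK(w)\}$.

Let $\Phi:\cW\to\cW$ be one iteration of \eqref{alg} with zero tolerance, and let
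\[
J:=(\cH+\cK)^{-1}\cH.
\]
The map $J$ is one exact step of the proximal method of multipliers. That is, with $r=\cA^*x+\cB^*y-c$, the point $J(x',y',z')$ is obtained by minimizing
\[
p(x)+f(x)+q(y)+g(y)+\ip{z'}{r}+\tfrac{\tau\sigma}2\|r\|^2+\tfrac12|(x-x',y-y',0)|^2
\]
jointly in $(x,y)$ and setting $z=z'+\tau\sigma r$. It is firmly nonexpansive in $|\cdot|$. Since $\cH(u-Ju)\in\cK(Ju)$, and $u=J(u+\cH^{-1}v)$ for $v\in\cK(u)$, we have
\begin{equation}\label{RJ}
\cR(Ju)\le|u-Ju|\le\cR(u).
\end{equation}

Fix $\bar w\in\oW$. For $\Psi\in\{\Phi,J\}$, let $\sN_\Psi(R,h,\eta)$ be the least $N\ge1$ such that
\[
\min_{1\le j\le N}\cR(\Psi^jw)\le\eta\qquad\text{for all $w$ with $|w-\bar w|\le R$ and $\cR(w)\le h$.}
\]
This is the number of iterations needed, on the problem at hand, to reduce the residual from $h$ to $\eta$. We allow $h=\infty$.

\begin{theorem}[Instance-wise equivalence]\label{thm:equiv}
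There is a constant $C\ge1$, depending only on $\tau$ and $\mu$, such that the following statements hold under Assumption \ref{ass}.
\begin{itemize}
\item[\rm(i)] Every run satisfies $|w^{k+N}-J^Nw^k|\le C(\sqrt N\,\cR(w^k)+\cE_k-\cE_{k+N})$ for all $k\ge0$ and $N\ge1$.
\item[\rm(ii)] For all $R>0$ and $0<2\eta\le h<\infty$,
\begin{align}
\sN_\Phi(R,h,C\eta)&\le C\log_2(h/\eta)\,\sN_J(CR,Ch,\eta),\label{eq1}\\
\sN_J(R,h,C\eta)&\le C\log_2(h/\eta)\,\sN_\Phi(R,h,\eta).\label{eq2}
\end{align}
The iteration bound \eqref{eq1} also holds for inexact runs with $\cE_0\le R$ and $\varepsilon_k\le\eta/\sqrt{\sN_J(CR,Ch,\eta)}$ for all $k$.
\item[\rm(iii)] Let $a>0$. Then $\sN_\Phi(R,\infty,\eta)=O(\eta^{-a})$ as $\eta\downarrow0$ for every $R$ if and only if $\sN_J(R,\infty,\eta)=O(\eta^{-a})$ as $\eta\downarrow0$ for every $R$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:exp}
For $\tau>1$, the map $\Phi$ need not be nonexpansive in any norm. Apply the classic ADMM with $\sigma=1$ to $\min\{|x|+|y|:x-y=0\}$ in one dimension. As a map of $(y,z)$, the iteration has the Jacobians $\left(\begin{smallmatrix}0&1\\0&1-\tau\end{smallmatrix}\right)$ on $\{|y-z|<1<z\}$ and $\left(\begin{smallmatrix}0&0\\\tau&1-\tau\end{smallmatrix}\right)$ on $\{y-z>1,\ 0<y<2\}$. Their product has the eigenvalue $\tau^2-\tau+1>1$.
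\end{remark}

\begin{remark}
Error bounds do not determine the counts in Theorem \ref{thm:equiv}. On $\mathbb R^2$, the operator $\omega I$ and $\omega$ times a quarter turn have the same residual function. For small $\omega$, the PPA halves the residual in about $\omega^{-1}$ steps for the first and in about $\omega^{-2}$ steps for the second. Also, the logarithm in \eqref{eq2} is needed: for the unconstrained problem $f(x)=x^2/2$ with $\hS_f=1$ and $\cS=0$, one has $\Phi=0$ and $J=I/2$.
\end{remark}

For a run, put $\Delta_k:=|\Delta w^k|$ and $\ell_k:=\sum_{j\ge k}\big(\Delta_j+\cR(w^{j+1})\big)$.

\begin{theorem}[Tame problems]\label{thm:tame}
Suppose that Assumption \ref{ass} holds and that \eqref{P} is tame. Let $\{w^k\}$ be a run, and let $w^\infty\in\oW$ be its limit.
\begin{itemize}
\item[\rm(i)] There is a constant $C$, depending on the problem and the run, such that for all $k,N\ge0$,
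\[
\sum_{j\ge k+N}\big(\Delta_j^2+\cR(w^{j+1})^2\big)\le C\Big(\frac{\dist(w^k,\oW)^2}{N+1}+\cE_k^2\Big).
\]
\item[\rm(ii)] If $\sum_k\sqrt k\,\varepsilon_k<\infty$, then $\ell_0<\infty$. In particular, $\min_{j\le k}\cR(w^j)=o(1/k)$.
\item[\rm(iii)] There is $\theta\in(0,1)$ such that $\dist(w,\oW)=O(\cR(w)^\theta)$ for $w$ near $w^\infty$. For any such $\theta$, if $0<\nu\le\theta/(1-\theta)$ and $\cE_k=O(k^{-\nu-1/2})$, then
\[
|w^k-w^\infty|\le\ell_k=O(k^{-\nu})\qquad\text{and}\qquad\min_{j\le k}\cR(w^j)=O(k^{-1-\nu}).
\]
\end{itemize}
\end{theorem}

The exponent $\theta/(1-\theta)$ cannot be increased in general, because it is attained by the PPA for minimizing $|x|^{1+1/\theta}$; see, e.g., \cite[Theorem 8.7]{JSY}. The exponent in the tolerance condition of part (ii) is sharp as well.

\begin{theorem}[The critical tolerance]\label{thm:sharp}
For every $\tau\in(0,(1+\sqrt5)/2)$ and $\lambda\in(1,3/2)$, there are a semi-algebraic problem \eqref{P}, parameters satisfying Assumption \ref{ass}, and a run with $\varepsilon_k=(k+1)^{-\lambda}$ such that $\sum_k\|r^k\|=\infty$. This run has infinite length, and its KKT residuals are not summable.
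\end{theorem}

The following table places these results beside the closest earlier ones.
\begin{center}\small
\begin{tabular}{|c|l|l|}
\hline
{\bf Ref.}&{\bf Setting}&{\bf Conclusion}\\\hline
\cite{EB}&classic ADMM, $\tau=1$&identity with a PPA\\\hline
\cite{CLST}&a class with one nonsmooth block&identity with a proximal multiplier method\\\hline
\cite{HSZ}&large $\tau$, calmness&linear rate\\\hline
\cite{BLT}&averaged maps, H\"older exponent $\theta$&distance $O(k^{-\theta/(2-2\theta)})$\\\hline
This paper&large $\tau$, any problem with $\oW\ne\emptyset$&same complexity as the PPA\\\hline
This paper&large $\tau$, tame, small tolerances&remaining length $O(k^{-\theta/(1-\theta)})$\\\hline
\end{tabular}
\end{center}

\section{Complexity Analysis}\label{sec:proof}
We first compare a run with an arbitrary PPA orbit, and then derive the three theorems. Assumption \ref{ass} is in force. In sections \ref{sec:key} and \ref{sec:hole}, the letters $C$ and $c_0$ denote positive constants that depend only on $\tau$ and $\mu$. The value of $C$ may change from line to line.

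\subsection{The key inequality with a moving reference point}\label{sec:key}
Since $\hS_f\preceq2\cM$ and $\sigma\cA\cA^*\preceq\cM$, we have
\begin{equation}\label{lip}
\|\nabla f(x)-\nabla f(x')\|_{\cM^{-1}}\le2\|x-x'\|_\cM,\qquad\|\cA z\|_{\cM^{-1}}\le\sigma^{-1/2}\|z\|.
\end{equation}
The same bounds hold for $g$, $\cB$ and $\cN$. Put $\hat w^{k+1}:=(x^{k+1},y^{k+1},z^k+\sigma\hat r^k)$. Then \eqref{alg} gives
\begin{gather}
\cH_0\Delta w^k+d^k-G(w^k)\in(\cK-G)(\hat w^{k+1}),\qquad d^k:=(d_x^k,d_y^k,0),\label{incl}\\
\hat w^{k+1}-w^{k+1}=\big(0,\,0,\,(1-\tau)\sigma r^{k+1}+\sigma\cB^*\Delta y^k\big).\label{hat}
\end{gather}
By \eqref{norms}, $|d^k|_*\le C\varepsilon_k$ and $|\hat w^{k+1}-w^{k+1}|\le C\Delta_k$. Finally, if $\bar u=(\bar x,\bar y,\bar z)$ and $v=(v_x,v_y,v_z)\in\cK(\bar u)$, then
\begin{equation}\label{vz}
\cA^*(x^k-\bar x)+\cB^*(y^k-\bar y)=r^k+v_z.
\end{equation}

\begin{lemma}\label{lem:step}
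For every run, every $k\ge0$ and every $\bar u\in\cW$,
\[
\cR(w^{k+1})\le C(\Delta_k+\varepsilon_k)\qquad\text{and}\qquad\Delta_k\le C\big(|w^k-\bar u|+\cR(\bar u)+\varepsilon_k\big).
\]
\end{lemma}

\begin{proof}
Let $\zeta$ be the last component of \eqref{hat}. By \eqref{incl}, the set $\cK(w^{k+1})$ contains $\cH_0\Delta w^k+d^k+G(w^{k+1})-G(w^k)-(\cA\zeta,\cB\zeta,0)$. The first bound follows from \eqref{norms} and \eqref{lip}.

For the second, take $v\in\cK(\bar u)$ and put $\delta:=|w^k-\bar u|+|v|_*+\varepsilon_k$. By \eqref{vz}, $\sqrt\sigma\|r^k\|\le C\delta$. The first line of \eqref{alg} can be written as
\[
d_x^k-\nabla f(x^k)-\cA(z^k+\sigma r^k)+\cM(x^k-x^{k+1})\in\partial p(x^{k+1}).
\]
Moreover, $v_x-\nabla f(\bar x)-\cA\bar z\in\partial p(\bar x)$. Monotonicity and \eqref{lip} give $\|x^{k+1}-\bar x\|_\cM\le C\delta$, and hence $\sqrt\sigma\|\hat r^k\|\le C\delta$. The second line of \eqref{alg} has the same form, with $\cN$ and $\hat r^k$ in place of $\cM$ and $r^k$. Thus $\|y^{k+1}-\bar y\|_\cN\le C\delta$ and $\sqrt\sigma\|r^{k+1}\|\le C\delta$. Together these bounds give $\Delta_k\le C\delta$.
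\end{proof}

For $u\in\oW$, the next proposition is essentially \cite[Proposition A.2]{CSTZ}.

\begin{proposition}[The key inequality]\label{prop:key}
For every run, every $k\ge1$ and every $u\in\cW$,
\begin{multline}\label{key}
|w^{k+1}-Ju|^2+\chi_{k+1}+c_0\Delta_k^2+|u-Ju|^2\\
\le|w^k-u|^2+\chi_k+C\Delta_k|u-Ju|+C(\varepsilon_{k-1}+\varepsilon_k)\big(|w^{k+1}-Ju|+\Delta_k\big).
\end{multline}
\end{proposition}

\begin{proof}
Put $\bar u:=Ju$ and $v:=\cH(u-Ju)\in\cK(\bar u)$, so that $|v|_*=|u-Ju|$. The operator $\cK-G$ is monotone. Hence \eqref{incl} and Lemma \ref{lem:known}(i) give
\[
\ip{\cH_0\Delta w^k+d^k-v}{\hat w^{k+1}-\bar u}\ge-\tfrac14\|\Delta x^k\|^2_{\hS_f}-\tfrac14\|\Delta y^k\|^2_{\hS_g}.
\]
Insert \eqref{hat} and the identity
\[
2\ip{\cH_0\Delta w^k}{w^{k+1}-\bar u}=\|w^k-\bar u\|^2_{\cH_0}-\|w^{k+1}-\bar u\|^2_{\cH_0}-\|\Delta w^k\|^2_{\cH_0}.
\]
Using $\Delta z^k=-\tau\sigma r^{k+1}$ and $\hat r^k=r^{k+1}+\cB^*\Delta y^k$, we obtain
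\begin{multline*}
\|w^{k+1}-\bar u\|^2_{\cH_0}+\|\Delta x^k\|^2_{\cP-\frac12\hS_f}+\|\Delta y^k\|^2_{\cQ-\frac12\hS_g}+\sigma\|\hat r^k\|^2+(1-\tau)\sigma\|r^{k+1}\|^2\\
\le\|w^k-\bar u\|^2_{\cH_0}+2\ip{d^k}{w^{k+1}-\bar u}-2\ip{v}{\hat w^{k+1}-\bar u}.
\end{multline*}
Now apply Lemma \ref{lem:known}(ii). Its last three terms, together with the terms in $\Delta x^k$ and $\Delta y^k$ above, add up to at least
\[
\frac{1-\alpha}{2\mu}\|\Delta x^k\|_\cM^2+\frac{\alpha\tau_2}{\mu}\|\Delta y^k\|^2_\cN+\beta\sigma\|r^{k+1}\|^2\ge c_0\Delta_k^2.
\]
By \eqref{vz}, $|w^k-\bar u|^2=\|w^k-\bar u\|^2_{\cH_0}+\hat\alpha\sigma\|r^k+v_z\|^2$, and likewise for $k+1$. Both $\sigma\ip{r^k-r^{k+1}}{v_z}$ and $\ip{v}{\hat w^{k+1}-w^k}$ are at most $C\Delta_k|v|_*$ in absolute value. Therefore
\begin{multline*}
|w^{k+1}-\bar u|^2+\chi_{k+1}+c_0\Delta_k^2\le|w^k-\bar u|^2-2\ip{v}{w^k-\bar u}+\chi_k\\
+C\Delta_k|v|_*+C(\varepsilon_{k-1}+\varepsilon_k)\big(|w^{k+1}-\bar u|+\Delta_k\big).
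\end{multline*}
It remains to note that $|w^k-\bar u|^2-2\ip{v}{w^k-\bar u}=|w^k-u|^2-|u-Ju|^2$.
\end{proof}

The steps of \emph{both} methods appear on the left of \eqref{key}. We record the consequence as a definition. For any sequence $\{w^k\}$ with steps $\Delta_k=|w^k-w^{k+1}|$, and for $l\ge k$, put
\[
X_{kl}:=\Big(\sum_{j=k}^{l-1}\Delta_j^2\Big)^{1/2},\qquad Y_N(u):=\Big(\sum_{j=0}^{N-1}|J^ju-J^{j+1}u|^2\Big)^{1/2},\qquad E_{kl}:=\sum_{j=k}^{l-1}\varepsilon_j.
\]
By \eqref{RJ}, $Y_N(u)\le\sqrt N\,\cR(u)$. We call $\{w^k\}$ \emph{$\kappa$-shadowing} with errors $\{\varepsilon_k\}$ if, for all $l\ge k\ge0$ and all $u\in\cW$,
\begin{equation}\label{sh}
|w^l-J^{l-k}u|+X_{kl}+Y_{l-k}(u)\le\kappa\big(|w^k-u|+\min\{X_{kl},Y_{l-k}(u)\}+E_{kl}\big).
\end{equation}
In particular, such a sequence satisfies
\begin{equation}\label{fej}
|w^l-u|+X_{kl}\le\kappa(|w^k-u|+E_{kl})\qquad\forall\,u\in\oW.
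\end{equation}

\begin{proposition}\label{prop:sh}
There is $\kappa\ge2$, depending only on $\tau$ and $\mu$, such that every run is $\kappa$-shadowing and satisfies
\begin{equation}\label{res}
\cR(w^{k+1})\le\kappa(\Delta_k+\varepsilon_k)\qquad\forall\,k\ge0.
\end{equation}
The same holds, with zero errors, for every orbit of $J$.
\end{proposition}

\begin{proof}
Let $l>k$, $u^j:=J^{j-k}u$, $X:=X_{kl}$, $Y:=Y_{l-k}(u)$ and $Z:=\max_{k\le j\le l}|w^j-u^j|$. We treat the first step separately. Put $I_0:=|w^k-u|+\Delta_k+|u-Ju|$. Lemma \ref{lem:step}, \eqref{RJ} and the nonexpansiveness of $I-J$ give
\begin{align*}
|u-Ju|&\le|w^{k+1}-u|+\cR(w^{k+1})\le C(|w^k-u|+\Delta_k+\varepsilon_k),\\
\Delta_k&\le C(|w^k-Ju|+\cR(Ju)+\varepsilon_k)\le C(|w^k-u|+|u-Ju|+\varepsilon_k).
\end{align*}
Hence $I_0\le C(|w^k-u|+\min\{X,Y\}+\varepsilon_k)$. Also $|w^{k+1}-u^{k+1}|\le I_0$ and $\chi_{k+1}\le I_0^2$.

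Apply \eqref{key} at the index $j$ to the point $u^j$, and sum over $k<j<i$, for each $i\le l$. This yields
\[
Z^2+X^2+Y^2\le C\big(I_0^2+XY+E_{kl}(Z+X)\big).
\]
Since $XY\le(X+Y)\min\{X,Y\}$, we get $Z+X+Y\le C(I_0+\min\{X,Y\}+E_{kl})$, which proves \eqref{sh}. The bound \eqref{res} is part of Lemma \ref{lem:step}.

If $\{w^k\}$ is an orbit of $J$, firm nonexpansiveness shows that both $|w^l-u^l|$ and $|X-Y|$ are at most $|w^k-u|$. So \eqref{sh} holds with $\kappa=2$, and \eqref{res} follows from \eqref{RJ}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:equiv}}\label{sec:hole}

\begin{lemma}[Hole filling]\label{lem:hole}
For each $\kappa\ge2$ there is $K\ge2\kappa$ with the following property. Let $0<2\eta\le h<\infty$ and $N\ge1$. Let $\{w^k\}$ satisfy \eqref{sh} and \eqref{res}, with $\cR(w^0)\le h$ and $\varepsilon_k\le\eta/\sqrt N$ for all $k$. Suppose that for every $k$ with $\cR(w^k)\le Kh$ there are $l\in[k,k+N]$ and $u\in\cW$ such that
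\begin{equation}\label{hyp}
\cR(u)\le\eta\qquad\text{and}\qquad|w^l-u|\le\kappa(X_{kl}+E_{kl}).
\end{equation}
Then $\cR(w^j)\le K\eta$ for some $1\le j\le KN\log_2(h/\eta)$.
\end{lemma}

\begin{proof}
Put $M:=\lceil4\kappa^4\rceil$, $K:=\kappa(3\kappa+4M+1)$ and $b_i:=N^{-1/2}X_{2iN,\,2(i+1)N}$. By \eqref{res}, for each $i$ there is $k_i\in(2iN,2iN+N]$ such that
\begin{equation}\label{ki}
\cR(w^{k_i})\le\kappa(b_i+\eta).
\end{equation}
By \eqref{sh} with $u=w^0$, we have $b_0\le\kappa(\sqrt2h+2\eta)\le3\kappa h$.

Suppose that $\kappa(b_i+\eta)\le Kh$. Then \eqref{hyp} at $k=k_i$ provides $l\in(2iN,2(i+1)N]$ and $u$ with $\cR(u)\le\eta$ and $|w^l-u|\le\kappa\sqrt N(b_i+\eta)$. Apply \eqref{sh} with this $u$ between the indices $l$ and $2(i+M+1)N$, which are at most $4MN$ apart. We get
\[
(b_{i+1}^2+\cdots+b_{i+M}^2)^{1/2}\le\kappa\big(\kappa(b_i+\eta)+2\sqrt M\eta+4M\eta\big).
\]
Since $\sqrt M\ge2\kappa^2\ge4\kappa$, some $i'\in(i,i+M]$ satisfies $b_{i'}\le b_i/2+2M\eta$.

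Start from $i=0$ and repeat this step. After $s$ repetitions we reach an index $i\le sM$ with $b_i\le3\kappa2^{-s}h+4M\eta$. Thus $\kappa(b_i+\eta)\le K\max\{2^{-s}h,\eta\}\le Kh$, so the step can always be repeated. For $s=\lceil\log_2(h/\eta)\rceil$, \eqref{ki} gives $\cR(w^{k_i})\le K\eta$, and $k_i\le(2sM+1)N\le KN\log_2(h/\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equiv}]
Take $\kappa$ from Proposition \ref{prop:sh}, and let $C:=K$ be given by Lemma \ref{lem:hole}. Part (i) is \eqref{sh} with $u=w^k$. By \eqref{fej} and \eqref{res}, if $\Psi\in\{\Phi,J\}$ and $|w-\bar w|\le R$, then
\begin{equation}\label{ball}
|\Psi^jw-\bar w|\le\kappa R\quad\forall\,j\ge0,\qquad\sum_{j\ge1}\cR(\Psi^jw)^2\le\kappa^4R^2.
\end{equation}
In particular, all the counts $\sN_\Psi$ are finite.

To prove \eqref{eq1}, let $N:=\sN_J(CR,Ch,\eta)$. Consider a run with $|w^0-\bar w|\le R$, $\cR(w^0)\le h$ and the stated tolerances. By \eqref{fej}, $|w^k-\bar w|\le2\kappa R\le CR$ for all $k$. So if $\cR(w^k)\le Kh$, there is $j\le N$ with $\cR(J^jw^k)\le\eta$. By \eqref{sh}, condition \eqref{hyp} holds with $u=J^jw^k$ and $l=k+j$. Lemma \ref{lem:hole} gives the claim.

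To prove \eqref{eq2}, let $N:=\sN_\Phi(R,h,\eta)$, and let $\{w^k\}$ be an orbit of $J$ with $|w^0-\bar w|\le R$ and $\cR(w^0)\le h$. These two bounds hold along the whole orbit. So for each $k$ there is $j\le N$ with $\cR(\Phi^jw^k)\le\eta$. Applying \eqref{sh} to the exact run that starts at $w^k$ gives $|\Phi^jw^k-w^{k+j}|\le\kappa Y_j(w^k)$. This is \eqref{hyp} for the orbit of $J$, with $u=\Phi^jw^k$ and $l=k+j$. Lemma \ref{lem:hole} again gives the claim.

For (iii), let $(\Psi,\Psi')$ be $(\Phi,J)$ or $(J,\Phi)$, and suppose that the bound holds for $\Psi'$. By (ii),
\[
\sN_\Psi(\kappa R,2t,t)\le C\log_2(2C)\,\sN_{\Psi'}(C\kappa R,\infty,t/C)=O(t^{-a})\qquad\text{for }0<t\le\kappa^2R.
\]
By \eqref{ball}, $\sN_\Psi(R,\infty,\eta)$ is at most one plus the sum of these counts over $t=2^i\eta\le\kappa^2R$, $i\ge0$. This sum is $O(\eta^{-a})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tame}}
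From now on, constants may depend on the problem and the run. The following auxiliary bound is proved in Appendix \ref{sec:app}.

\begin{proposition}\label{prop:ppa}
Let $J$ be a firmly nonexpansive map with tame graph on a Euclidean space with norm $|\cdot|$. Let $J\bar u=\bar u$ and $R>0$. Then there is $C$ such that
\[
|J^Nu-J^{N+1}u|\le\frac{C|u-\bar u|}{N+1}\qquad\text{for all $N\ge0$ and all $u$ with $|u-\bar u|\le R$.}
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:tame}]
By \eqref{res}, it suffices to bound the steps $\Delta_j$. For this we use only \eqref{sh} and the tameness of the graph of $J$, which is the image of the graph of $\cK$ under a linear isomorphism.

Put $V_k:=\sum_{j\ge k}\Delta_j^2$ and $b_k:=\dist(w^k,\oW)+\cE_k$. By \eqref{fej}, the sequence is bounded and $V_k\le\kappa^2b_k^2$. By \eqref{sh} with $u=w^k$ and $l=k+1$,
\begin{equation}\label{one}
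|w^k-Jw^k|\le\kappa(\Delta_k+\varepsilon_k)\to0.
\end{equation}
So every cluster point $w^\infty$ lies in $\oW$. Then \eqref{fej} gives $w^k\to w^\infty$ and
\begin{equation}\label{tail}
|w^l-w^\infty|\le2\kappa b_k\qquad\forall\,l\ge k.
\end{equation}

(i) Let $k\le i<l$ and $u:=J^{l-i}w^i$. Apply \eqref{sh} first between $i$ and $l$, and then from $l$ onwards. This gives
\[
|w^l-u|\le\kappa\big(\sqrt{V_i-V_l}+\cE_k\big),\qquad\sqrt{V_l}\le\kappa\big(|w^l-u|+Y_\infty(u)+\cE_k\big).
\]
Proposition \ref{prop:ppa} with $\bar u=w^\infty$, together with \eqref{tail}, gives $Y_\infty(u)^2\le Cb_k^2/(l-i)$. Hence $V_l\le C\big(V_i-V_l+b_k^2/(l-i)+\cE_k^2\big)$. With $\vartheta:=C/(1+C)<1$, we obtain
\begin{equation}\label{fill}
V_l\le\vartheta V_i+\frac{b_k^2}{l-i}+\cE_k^2.
\end{equation}
Fix $\vartheta'\in(\vartheta,1)$ and $N_0\ge1$ such that $\vartheta'':=\vartheta(N_0+1)/(\vartheta'N_0)<1$. Choose $K\ge\kappa^2N_0$ with $\vartheta''K+2/(1-\vartheta')\le K$. We claim that
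\[
V_{k+N}\le K\Big(\frac{b_k^2}{N+1}+\cE_k^2\Big).
\]
For $N<N_0$ this follows from $V_k\le\kappa^2b_k^2$. For $N\ge N_0$ it follows by induction from \eqref{fill}, with $l=k+N$ and $i=k+\lfloor\vartheta'N\rfloor$. This proves (i).

Next, (T4) gives $\dist(w,\oW)\le C|w-Jw|^\theta\le C\cR(w)^\theta$ near $w^\infty$, for some $\theta\in(0,1)$. Conversely, if $\theta$ is any exponent as in (iii), applying that bound at $Jw$ and using \eqref{RJ} gives $\dist(w,\oW)\le C|w-Jw|^\theta$ near $w^\infty$.

Put $a_k:=\sup_{j\ge k}|w^j-w^\infty|+\sqrt k\,\cE_k$. By (i) with $N=k$, we have $\sum_{j\ge2k}(\Delta_j^2+\varepsilon_j^2)\le Ca_k^2/k$. Therefore
\begin{equation}\label{len}
\sum_{2k\le j<6k}(\Delta_j+\varepsilon_j)\le Ca_k,
\end{equation}
and some $j\in[2k,3k)$ satisfies $\Delta_j+\varepsilon_j\le Ca_k/k$. Use \eqref{one}, the error bound and \eqref{tail} at this $j$. For large $k$ we get
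\begin{equation}\label{rec}
a_{3k}\le C\big((a_k/k)^\theta+\sqrt k\,\cE_k\big).
\end{equation}

(ii) The hypothesis gives $\sum_i3^{i/2}\cE_{3^i}<\infty$. Thus $\{a_{3^i}\}$ is bounded, and then it is summable by \eqref{rec}. Now \eqref{len} gives $\ell_0<\infty$. Finally, $k\min_{j\le2k}\cR(w^j)\le\ell_k\to0$.

(iii) Put $A_i:=3^{i\nu}a_{3^i}$. Since $\nu\le\theta(1+\nu)$, \eqref{rec} gives $A_{i+1}\le C(A_i^\theta+1)$ for large $i$. As $\theta<1$, the sequence $\{A_i\}$ is bounded. By \eqref{len}, $\ell_k=O(k^{-\nu})$. The bound on the best residual follows as in (ii).
\end{proof}

The same proof covers the hybrid proximal extragradient method \cite{SS} with constant steps. This class contains Tseng's forward-backward-forward method and Korpelevich's extragradient method with a constant step below the reciprocal of the Lipschitz constant \cite{SS,MS}.

\begin{corollary}\label{cor:hpe}
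Let $\cK$ be any maximal monotone operator on a Euclidean space that has a zero and a tame graph. Let $\cH\succ0$, $|\cdot|=\|\cdot\|_\cH$ and $0\le s<1$. Suppose that for each $k$ there are $\tilde w^k$ and $\eta_k\ge0$ such that $|w^{k+1}-\tilde w^k|^2+2\eta_k\le s^2|w^k-\tilde w^k|^2$ and
\[
\ip{\cH(w^k-w^{k+1})-v}{\tilde w^k-\bar u}\ge-\eta_k\qquad\text{whenever }v\in\cK(\bar u).
\]
Then $\sum_{j\ge k}|w^{j+1}-w^j|=O(k^{-\theta/(1-\theta)})$, with $\theta$ as in Theorem \ref{thm:tame}{\rm(iii)}.
\end{corollary}

\begin{proof}
Take $\bar u=Ju$ and $v=\cH(u-Ju)$, and put $\delta_k:=|w^k-\tilde w^k|$. Expanding the squares gives
\[
|w^{k+1}-Ju|^2+(1-s^2)\delta_k^2+|u-Ju|^2\le|w^k-u|^2+2\delta_k|u-Ju|.
\]
Moreover, $(1-s)\delta_k\le\Delta_k\le2\delta_k$. Summation as in Proposition \ref{prop:sh} yields \eqref{sh} with zero errors, so the preceding proof applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
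In the example, one variable $t$ tends slowly to zero and sets the frequency of a weakly damped oscillation. The errors compensate for the damping.

\begin{proof}
Choose an odd integer $j\ge3$ with $\lambda<3/2-1/(2j)$. Define
\[
P(t,a):=t^{2j+2}+(t^4+a^2)^{(j+1)/2},\qquad\psi(t,a):=t^{j-1}a.
\]
Let $\Omega$ be the set of $(t_0,a_0,b)$ with $0\le t_0\le1$ and $|a_0|,|b|\le t_0^{j+1}/j$.

\emph{The problem.} Fix $(t_0,a_0,b)\in\Omega$. For $(t,a)\in[0,1]\times\mathbb R$, let $B_P$ and $B_\psi$ be the remainders at $(t,a)$ of the first-order Taylor expansions of $P$ and $\psi$ about $(t_0,a_0)$. Put $\bar t:=\max\{t,t_0\}$. For an integer $i\ge2$, the remainder of $t^i$ lies between $\bar t^{\,i-2}(t-t_0)^2$ and $i^2/2$ times this number. Using also the convexity of $\xi\mapsto\xi^{(j+1)/2}$ on $[0,\infty)$, we obtain
\begin{align*}
B_P&\ge\bar t^{\,2j}(t-t_0)^2+t_0^{2j-2}(a-a_0)^2,\\
|bB_\psi|&\le|b|\big(j\bar t^{\,j-2}|t-t_0||a-a_0|+\tfrac12j^2|a_0|\bar t^{\,j-3}(t-t_0)^2\big)\\
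&\le t_0^{j-1}\bar t^{\,j}|t-t_0||a-a_0|+\tfrac12\bar t^{\,2j}(t-t_0)^2.
\end{align*}
Hence $B_P+bB_\psi\ge0$. So the affine function
\[
(t,a,s)\mapsto(P+b\psi)(t_0,a_0)+\ip{\nabla(P+b\psi)(t_0,a_0)}{(t-t_0,a-a_0)}-bs
\]
is at most $P(t,a)$ on the surface $\{s=\psi(t,a),\ 0\le t\le1\}$, with equality at $(t_0,a_0)$. Let $p:\mathbb R^3\to\mathbb R$ be the maximum of these affine functions over $\Omega$. Then $p$ is convex and semi-algebraic, and
\begin{equation}\label{sub}
\big(\nabla(P+b\psi)(t,a),\,-b\big)\in\partial p\big(t,a,\psi(t,a)\big)\qquad\forall\,(t,a,b)\in\Omega.
\end{equation}
Take $m=n=1$, $x=(t,a,s)$, $y\in\mathbb R$, $f=g=0$, the indicator of $\{0\}$ as $q$, and the constraint $s+y=0$. The origin is a KKT point. Choose $\sigma=1$, $\hS_f=0$, $\hS_g=0$, $\cS=\Diag(1,1,0)$ and $\cT=0$. Then $\cM=I$, $\cN=1$, and Assumption \ref{ass} holds. With $y^k\equiv0$ and $d_y^k\equiv0$, \eqref{alg} reduces to
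\begin{equation}\label{red}
d_x^k+(t_k-t_{k+1},\ a_k-a_{k+1},\ -z_k-s_{k+1})\in\partial p(x^{k+1}),\qquad z_{k+1}=z_k+\tau s_{k+1}.
\end{equation}

\emph{The run.} For real $k\ge1$ define
\[
t_k:=(8j(j+1)k)^{-1/(2j)},\qquad\omega_k:=t_k^{j-1},\qquad\rho_k:=\frac{\min\{1,\sqrt\tau\}}{2j}\,t_k^{j+1},
\]
and put $\phi_k:=\sqrt\tau\int_0^k\omega_\xi\,d\xi$, where the formula for $\omega_\xi$ is used for all $\xi>0$. Set
\[
z_k:=\rho_k\sin\phi_k,\qquad s_k:=(z_k-z_{k-1})/\tau,\qquad a_k:=s_k/\omega_k,\qquad b_k:=z_{k-1}+s_k.
\]
The multiplier update in \eqref{red} holds, and $s_k=\psi(t_k,a_k)$. Since $1/k=O(\omega_k^2)$, differentiation in $k$ gives
\[
z_k'=\sqrt\tau\,\omega_k\rho_k\cos\phi_k+O(\omega_k^2\rho_k),\qquad z_k''=-\tau\omega_k^2z_k+O(\omega_k^3\rho_k),\qquad z_k'''=O(\omega_k^3\rho_k).
\]
Note that $\omega_k^2\rho_k=O(t_k^{3j-1})$. Taylor's formula therefore yields
\begin{equation}\label{osc}
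s_k=\tau^{-1/2}\omega_k\rho_k\cos\phi_k+O(t_k^{3j-1}),\qquad a_k-a_{k+1}=\omega_{k+1}b_{k+1}+O(t_k^{3j-1}).
\end{equation}
It also yields $t_k-t_{k+1}=(4j+4)t_{k+1}^{2j+1}+O(t_k^{4j+1})$. By \eqref{osc} and the choice of $\rho_k$, we have $(t_k,a_k,b_k)\in\Omega$ for large $k$. On $\Omega$,
\[
\nabla(P+b\psi)(t,a)=\big((4j+4)t^{2j+1},\ t^{j-1}b\big)+O(t^{3j-1}).
\]
So \eqref{sub} shows that \eqref{red} holds for large $k$, with $\|d_x^k\|=O(t_k^{3j-1})=O(k^{-3/2+1/(2j)})$. Starting at a sufficiently large index and renumbering, we obtain a run with tolerances $(k+1)^{-\lambda}$.

In the original numbering $r^k=s_k$, and the error term in \eqref{osc} is summable. The product $\omega_k\rho_k$ is a positive multiple of $1/k$, and $\phi_k$ is a positive multiple of a positive power of $k$. Hence $\int_1^\infty|\cos\phi_k|\,dk/k=\infty$. The corresponding series diverges too, because $\sum_k\omega_k/k<\infty$. Thus $\sum_k\|r^k\|=\infty$.
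\end{proof}

\section{Conclusions}\label{sec:end}
On each problem with a KKT point, the {\sf sGS-imiPADMM} and the proximal method of multipliers in the metric $\cH$ have the same complexity, in the sense of Theorem \ref{thm:equiv}. Up to the losses stated there, splitting, majorization and large step-lengths affect the speed only through this metric. On tame problems, tolerances of order $k^{-\lambda}$ guarantee finite length if $\lambda>3/2$ and do not guarantee it if $\lambda<3/2$.

Several points are not settled here. We do not decide the borderline case $\lambda=3/2$. The residual rates $o(1/k)$ and $O(k^{-1-\nu})$ are proved for the best iterate, not for the last one. Finally, the constants in Theorem \ref{thm:tame}, unlike those in Theorem \ref{thm:equiv}, depend on the problem and are not explicit.

\appendix
\section{The Proximal Point Bound on Tame Problems}\label{sec:app}
We prove Proposition \ref{prop:ppa}. An orbit that is much longer than its diameter must turn, and so it contains many twisted triangles. Tameness forces such triangles to dissipate a definite amount, whereas nonexpansiveness limits the total dissipation.

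\subsection{Additional notation}
The notation of this appendix is independent of the main text. We write $\|\cdot\|$ for the norm and $d$ for the dimension, and we assume $\bar u=0$. Put $F:=I-J$ and $D(u,u'):=\ip{Fu-Fu'}{u-u'}$. The map $F$ is definable on every ball. Firm nonexpansiveness gives
\begin{equation}\label{firm}
\|Fu-Fu'\|^2\le D(u,u')\le\|u-u'\|^2-\|Ju-Ju'\|^2.
\end{equation}
For $\gamma\in(0,1]$, $\rho,h>0$ and $0<r\le R$, let $\mathfrak T_\gamma(\rho,h,r)$ be the compact set of triples $\mathbf u=(u_0,u_1,u_2)$ such that
\[
\|u_i\|\le r,\qquad\|u_i-u_j\|\le\rho,\qquad\|Fu_i\|\le h,\qquad|\ip{Fu_1-Fu_0}{u_2-u_0}|\ge\gamma\rho h.
\]
The \emph{relative dissipation} of such a triple is $e:=(\rho h)^{-1}\sum_{i<j}D(u_i,u_j)$. The last condition above and \eqref{firm} imply
\begin{equation}\label{easy}
\rho\le4r/\gamma\qquad\text{and}\qquad e\ge\gamma^2h/\rho.
\end{equation}
Let $L_\gamma(\rho,h,r)$ be the maximum of $\rho/e$ over $\mathfrak T_\gamma(\rho,h,r)$, or zero if this set is empty.

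\subsection{Dissipation of twisted triangles}

\begin{lemma}\label{lem:tr}
Let $(\mathbf u,\rho,h)$ depend definably on $t$ in a subset of $\mathbb R$, with $\mathbf u\in\mathfrak T_\gamma(\rho,h,R)$ and $e\le\gamma^2/100$. Then there is an integrable function $m\ge0$ such that, for almost every $t$,
\begin{equation}\label{tr}
\Big|\frac{h'}h-\frac{\rho'}\rho\Big|\le\frac{22}\gamma\left(m+\sqrt e\,\Big(\frac{|h'|}h+\frac{|\rho'|}\rho\Big)+\sqrt{\frac{e\|u_0'\|}\rho\Big(\frac{|h'|}h+m\Big)}\right).
\end{equation}
If the data depend definably on further parameters, then $\int m\,dt$ is bounded uniformly in them.
\end{lemma}

\begin{proof}
Put $y_i:=(u_i-u_0)/\rho$ and $g_i:=Fu_i/h$, with indices taken modulo $3$. Let $\bar y(s)$ and $\bar g(s)$, $s\in[0,3]$, be the closed piecewise linear paths through these points. Then $\pi:=\bar y+\bar g$ satisfies $\|\pi\|\le2$ and $\|\pi_s\|\le3$. By Minty's theorem there are unique $y(s)$ and $g(s)$ with
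\[
y+g=\pi,\qquad hg=F(u_0+\rho y).
\]
They equal $y_i$ and $g_i$ at $s=i$. By monotonicity they are $3$-Lipschitz in $s$, and $\ip{y_s}{g_s}\ge0$. In particular $\|y\|,\|g\|\le3$, and by \eqref{easy} the points $u_0+\rho y$ stay in a fixed ball. So $y$ and $g$ are bounded definable functions of $(s,t)$. Put $\zeta:=\|y_t\|+\|g_t\|$ and $m:=\int_0^3\zeta\,ds$. The claims about $\int m\,dt$ follow from (T2) and Fubini's theorem.

All remaining integrals in this proof are over $s\in[0,3]$. The function $\xi:=y_s-\bar y_s=\bar g_s-g_s$ has mean zero on each edge. Therefore
\begin{equation}\label{en}
\int\ip{y_s}{g_s}+\int\|\xi\|^2=\int\ip{\bar y_s}{\bar g_s}=e.
\end{equation}
Consider $\Gamma:=\int\ip{g}{y_s}$. As the paths are closed,
\[
\Gamma=\int\ip{\pi}{y_s}=\int\ip{\bar g}{\bar y_s}+\int\ip{\pi}{\xi},\qquad\int\ip{\bar g}{\bar y_s}=\tfrac12\big(\ip{g_1-g_0}{y_2}-\ip{g_2-g_0}{y_1}\big).
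\]
Here $|\ip{g_1-g_0}{y_2}|\ge\gamma$. The sum $\ip{g_1-g_0}{y_2}+\ip{g_2-g_0}{y_1}$ equals $\big(D(u_0,u_1)+D(u_0,u_2)-D(u_1,u_2)\big)/(\rho h)$, so its absolute value is at most $e$. Hence $|\Gamma|\ge\gamma-e/2-2\sqrt{3e}\ge\gamma/2$.

Now put $a:=\rho'/\rho$, $b:=h'/h$ and $v:=u_0'/\rho$. The surface $(U,V):=(u_0+\rho y,hg)$ lies in the graph of $F$. So $\ip{U_s+\lambda U_t}{V_s+\lambda V_t}\ge0$ for all real $\lambda$ at almost every $(s,t)$. The discriminant of this quadratic gives
\begin{align*}
|\ip{y_s}{bg+g_t}+\ip{v+ay+y_t}{g_s}|&\le2\sqrt{\ip{y_s}{g_s}}\sqrt{(\|v\|+3|a|+\zeta)(3|b|+\zeta)}\\
&\le2\sqrt{\ip{y_s}{g_s}}\Big(\sqrt{\|v\|(3|b|+\zeta)}+3|a|+3|b|+\zeta\Big).
\end{align*}
Integrate in $s$. We have $\int\ip{v}{g_s}=0$, $\int\ip{y}{g_s}=-\Gamma$ and $\|y_s\|,\|g_s\|\le3$. With \eqref{en} and the Cauchy-Schwarz inequality, we obtain
\[
|b-a|\,|\Gamma|\le9m+6\sqrt{3e}\,(|a|+|b|)+2\sqrt{e\|v\|(9|b|+m)}.
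\]
This implies \eqref{tr}.
\end{proof}

\begin{lemma}\label{lem:L}
For each $\gamma\in(0,1]$ there is $C$ such that $\int_0^\infty L_\gamma(\rho,h,r)\,d\rho/\rho\le Cr$ for all $h>0$ and $0<r\le R$.
\end{lemma}

\begin{proof}
We first show that $L_\gamma\le Cr$. Suppose not. By (T1), there is a definable curve $(\mathbf u,\rho,h,r)(t)$, $0<t<1$, with $\mathbf u\in\mathfrak T_\gamma(\rho,h,r)$ and $er/\rho\le t$. By \eqref{easy}, $e\to0$ and $h/\rho\to0$ as $t\downarrow0$. By (T3), $th'/h$ and $t\rho'/\rho$ have finite limits, and these limits differ because $h/\rho\to0$. Also by (T3), $t\|u_0'\|=O(\|u_0\|)=O(r)$. Apply Lemma \ref{lem:tr} near $t=0$. Since $m$ is integrable, \eqref{tr} holds along a sequence $t\downarrow0$ on which $tm(t)\to0$. Multiply \eqref{tr} by $t$. Along this sequence, the left side has a positive limit and the right side tends to zero. This is a contradiction.

Next, by (T1), choose a maximizing triple that depends definably on $(\rho,h,r)$ wherever $L_\gamma>0$. Put $e_1:=(\gamma/44)^2$. Where $e>e_1$, we have $L_\gamma\le\rho/e_1$. By \eqref{easy}, these values of $\rho$ contribute at most $4r/(\gamma e_1)$ to the integral. Where $e\le e_1$, apply Lemma \ref{lem:tr} with $t=\rho$ and with $(h,r)$ as parameters. Since $h'=0$, it gives
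\[
\frac1{2\rho}\le\frac{22}\gamma\Big(m+\sqrt{m\|u_0'\|/L_\gamma}\Big),\qquad\text{and hence}\qquad\frac{L_\gamma}\rho\le\frac{22}\gamma\big(3L_\gamma m+\|u_0'\|\big).
\]
Here $L_\gamma\le Cr$, and $\int m\,d\rho$ is uniformly bounded. Moreover, $\int\|u_0'\|\,d\rho\le Cr$ by (T2) applied to $u_0/r$. This proves the lemma.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ppa}}

\begin{proof}
Let $0<r:=\|u\|\le R$, $u_k:=J^ku$ and $v_k:=Fu_k=u_k-u_{k+1}$. Then $\|u_k\|\le r$, and $\|v_k\|$ is nonincreasing. It suffices to prove that
\begin{equation}\label{goal}
h/2\le\|v_k\|\le h\ \text{ for $K$ consecutive indices}\quad\Longrightarrow\quad Kh\le Cr.
\end{equation}
Indeed, if $v_N\ne0$, summing over $h=2^i\|v_N\|$, $i\ge1$, then gives $(N+1)\|v_N\|\le Cr$. In proving \eqref{goal}, we may assume that the indices are $0,\ldots,K-1$, that $K$ is a power of two, and that $Kh\ge8r$.

For a dyadic block $I$ of indices, let $W_I$ be the average of $v_k/h$ over $I$. Then $\|W_I\|\le1/4$ for the whole block, and $\|W_I\|\ge1/2$ for singletons. Put $\delta:=1/(4d+4)$ and $\gamma_0:=\delta^2/(4(d+2)^3)$. Call a block $I$ of length at least two \emph{twisted} if one of its halves $I'$ satisfies
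\[
\frac1{|I|}\sum_{k\in I}|\ip{v_k/h-W_I}{W_{I'}}|>\gamma_0.
\]
The vectors $W_I$ and $W_{I'}-W_I$ are half the sum and half the difference of the averages over the two halves. So a block that is not twisted satisfies
\begin{equation}\label{untw}
\frac1{|I|}\sum_{k\in I}|\ip{v_k/h-W_I}{W_I}|\le\gamma_0,\qquad\|W_{I'}-W_I\|^2\le2\gamma_0\le\delta^2/4\quad\text{for each half }I'.
\end{equation}

\emph{Step 1: at least $K/2$ indices lie in a twisted block.} Suppose instead that the set $\Omega$ of the remaining indices has more than $K/2$ elements. For $0\le i\le d+1$, let $I_i(k)$ be the largest block containing $k$ with $\|W_I\|\ge1/4+i\delta$, and put $X_i(k):=W_{I_i(k)}$. For each $i$ these blocks form a partition, and the partitions become finer as $i$ grows. On $\Omega$, \eqref{untw} gives $\|X_i\|\le1/4+i\delta+\delta/2$. Hence $Y_i:=X_i-X_{i-1}$ satisfies $\|Y_i\|\ge\delta/2$ on $\Omega$, for $1\le i\le d+1$.

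Let $i<l$. The set $\Omega$ is covered by untwisted blocks of the $i$th partition, and $X_l$ is an average of $v_k/h$ over smaller blocks. So \eqref{untw} gives $\sum_{k\in\Omega}|\ip{X_l-X_i}{X_i}|\le\gamma_0K$. Consequently, some $k\in\Omega$ satisfies
\[
\sum_{i<l}|\ip{X_l-X_i}{X_i}|\le(d+2)^2\gamma_0.
\]
For $j<l$ we have $\ip{Y_l}{X_j}=\ip{X_l-X_j}{X_j}-\ip{X_{l-1}-X_j}{X_j}$. Thus, at this $k$, $|\ip{Y_l}{Y_i}|\le(d+2)^2\gamma_0$ whenever $i\ne l$. The Gram matrix of $Y_1,\ldots,Y_{d+1}$ is then strictly diagonally dominant, which is impossible in dimension $d$.

\emph{Step 2: a twisted block contains many twisted triangles.} Let $I$ be twisted and of length $n$. Put $\bar I:=I\cup\{\max I+1\}$, $\rho:=nh$ and $\gamma:=\gamma_0/16$. We have $W_{I'}=2(u_{c'}-u_{c''})/\rho$ for some $c',c''\in\bar I$. So there is $c^*\in\{c',c''\}$ for which the average of $|\ip{v_b-v_a}{u_{c^*}-u_a}|$ over $a,b\in I$ exceeds $4\gamma\rho h$. Each term is at most $2\rho h$. Hence at least $\gamma n^2$ of the terms are at least $2\gamma\rho h$. Replacing $c^*$ by any $c\in\bar I$ with $|c-c^*|\le\gamma n/2$ changes a term by at most $\gamma\rho h$. Therefore at least $\gamma^2n^3/2$ triples $(a,b,c)\in\bar I^3$ satisfy $(u_a,u_b,u_c)\in\mathfrak T_\gamma(\rho,h,r)$. For each of them,
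\[
D(u_a,u_b)+D(u_a,u_c)+D(u_b,u_c)\ge\rho^2h/L_\gamma(\rho,h,r).
\]

\emph{Step 3: counting.} By \eqref{firm}, $\sum_{a\ge0}D(u_a,u_{a+j})\le\|u_0-u_j\|^2\le\rho^2$ for $1\le j\le n$. A pair $a<b$ lies in $\bar I$ for at most one block $I$ of length $n$. Sum the left side of the last display over all triples in all blocks of length $n$. The total is at most $6(n+1)n\rho^2\le12n^2\rho^2$. If there are $M_n$ twisted blocks of length $n$, Step 2 therefore gives $nM_nh\le24\gamma^{-2}L_\gamma(nh,h,r)$.

Finally, $L_\gamma(\rho,h,r)\le L_{\gamma/2}(\tilde\rho,h,r)$ for $\rho\le\tilde\rho\le2\rho$. By Step 1 and Lemma \ref{lem:L},
\[
\frac{Kh}2\le\frac{24}{\gamma^2}\sum_{i\ge1}L_\gamma(2^ih,h,r)\le\frac{24}{\gamma^2\ln2}\int_0^\infty L_{\gamma/2}(\rho,h,r)\,\frac{d\rho}\rho\le Cr.
\]
This proves \eqref{goal}.
\end{proof}

\end{document}
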